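# An Entropy Criterion for Long-Run Filtering of Partially Observed McKean–Vlasov Diffusions on the Torus

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the filter of a discretely observed McKean–Vlasov stochastic differential equation (SDE) can be computed indefinitely with fixed resources. The SDE is smooth and uniformly elliptic on the torus, and the observation density is regular, bounded below and identifiable. No stability of the flow of laws is assumed. We prove that the smallest long-run average mean square error (MSE) of any time-homogeneous, bounded-memory algorithm is comparable to a rate–distortion quantity of that flow. In particular, this error can be made arbitrarily small if and only if the orbit of laws has zero entropy. The upper bound is attained by a particle filter in which the observations select the law from a precomputed library. If the flow is equicontinuous on its limit set, a variant has MSE $\mathcal O(\epsilon^2)$ at every time for $\mathcal O(\epsilon^{-2})$ work per observation, after a set-up that does not depend on the horizon. For the synchronized Kuramoto model, the particle filter driven by an independent particle system has a long-run error bounded below uniformly in its step size and sample sizes. We also give an explicit model for which every bounded-memory algorithm fails.

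## 1 Introduction

Let $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$. Our signal starts from $X_0=x_0\in\mathbb T^d$ and solves
$$
dX_t=a\big(X_t,\overline\xi_1(X_t,\mu_t)\big)dt+b\big(X_t,\overline\xi_2(X_t,\mu_t)\big)dW_t,\qquad \overline\xi_j(x,\mu)=\int\xi_j(x,x')\mu(dx'). \tag{1}
$$
Here $W$ is a Brownian motion, the kernels $\xi_j$ are real valued and $\mu_t$ is the law of $X_t$. A noisy observation $Y_t$ of $X_t$ arrives at each integer time. The filter $\pi_t$ is the conditional law of $X_t$ given $Y_1,\dots,Y_t$.

Awadelkarim and Jasra [1] introduced a particle filter (PF) and a multilevel PF for this problem. Both obtain $\mu_t$ from a separate particle system that never sees the data. They reach an MSE of $\mathcal O(\epsilon^2)$ at costs $\mathcal O(\epsilon^{-5})$ and $\mathcal O(\epsilon^{-4}\log(\epsilon)^2)$ per observation, with constants that depend on $t$. Later work treats parameter inference [2, 3] and cheaper simulation of the law [4].

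A filter is meant to run for as long as data arrive, and it is suggested in [1, Section 2.3] that the variance can be uniform in time. For ordinary mixing signals such results are classical [5, 6]. For (1) there is a new difficulty: the filter forgets its errors, but the flow $t\mapsto\mu_t$ need not. Time-uniform propagation of chaos rests on stability of this flow [7], and it already fails for the phase of the Kuramoto model [8].

We determine when the difficulty can be overcome. Under assumptions (A1-2) of Section 3.2 we prove the following.

- The best long-run average MSE over all bounded-memory algorithms lies between $H/C$ and $CH$. The number $H$ depends only on the orbit $(\mu_t)$, and it vanishes exactly when this orbit has zero entropy (Theorem 3.2).
- The upper bound is attained by a PF whose law is selected by the data (Theorem 3.1).
- If the laws approach a stationary, periodic or quasi-periodic regime, an MSE of $\mathcal O(\epsilon^2)$ at all times costs $\mathcal O(\epsilon^{-2})$ per observation, excluding set-up (Theorem 3.3).
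- A PF whose kernels are mixing and independent of the data is accurate only if those kernels reproduce $\mu_t$ unaided (Theorem 3.4). As a result the PF of [1] fails for the synchronized Kuramoto model.

Links between entropy and estimation are well known elsewhere. Zero-entropy orbits are the completely deterministic sequences of Weiss [9]. Finite-state coding and prediction of individual sequences are studied in [10, 11], and our block argument for the lower bound follows that tradition. Furstenberg [12] and McGoff and Nobel [13] separate zero-entropy signals from noise offline. Kawan and Yüksel [14] relate entropy to the channel capacity needed for state estimation with a designed encoder. Duncan [15] identifies causal error with mutual information in Gaussian noise. Particle systems are nudged towards macroscopic observations in [16]. In our problem there is no encoder, only one particle is observed, and $x_0$ is known, so memory is the sole obstruction. We know of no earlier criterion or matching bounds for it.

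Section 2 describes the algorithms and Section 3 states the theorems. Section 4 treats two examples. The proofs of the theorems are in the appendix.

## 2 Approach

### 2.1 State-Space Model

Let $\mathcal P$ be the set of probability measures on $\mathbb T^d$. It is compact for the 1-Wasserstein distance $\mathcal W$. For a signed measure $u$, put $\|u\|=\sup_{\|f\|_\infty\le1}|u(f)|$.

Let $P_\nu$ be the transition kernel over $[0,1]$ of the solution of (1) with initial law $\nu$, and put $\Phi\nu=\nu P_\nu$. Then $\mu_t=\Phi^t\delta_{x_0}$, and $(X_t)_{t\in\mathbb N_0}$ is a Markov chain with kernels $P_{\mu_{t-1}}$. Given the signal, the $Y_t$ are independent, with densities $G(X_t,\cdot)$ relative to a probability measure $\lambda$ on a space $\mathsf Y$. We write
$$
Gf(x)=\int f(y)G(x,y)\lambda(dy),\qquad \nu G(y)=\int G(x,y)\nu(dx).
$$
The errors of an approximation $\widehat\pi_t$ are
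$$
e_t=\sup_{\|\varphi\|_\infty\le1}\mathbb E\big[(\widehat\pi_t(\varphi)-\pi_t(\varphi))^2\big],\qquad \mathcal E=\limsup_{T\to\infty}\frac1T\sum_{t=1}^Te_t .
$$
The expectation is over both the data and the simulation.

### 2.2 Bounded-Memory Algorithms

An *algorithm* is a measurable recursion
$$
(S_t,\widehat\pi_t)=\Psi(S_{t-1},Y_t,U_t),
$$
where $S_t$ lies in a measurable space $\mathsf S$ and $\widehat\pi_t$ is a finite signed measure. The $U_t$ are i.i.d., and $S_0$, $(U_t)$ and $(X,Y)$ are independent. The map $\Psi$ does not depend on $t$. It may depend in any way on the model and on $x_0$.

The algorithm has *bounded memory* if there is a finite measure $\Lambda$ on $\mathsf S$ such that
$$
\mathbb P(S_t\in\cdot\mid S_{t-1}=s,\,Y_t=y)\le\Lambda\qquad\text{for all }s,y. \tag{2}
$$
Every finite-state algorithm qualifies, with $\Lambda$ the counting measure. This covers any program that runs in a fixed number of bits. The PF of [1] on $\mathbb T^d$ qualifies even in exact arithmetic, since its particles have a bounded joint density after an Euler step. We denote by $\mathcal E^*$ the infimum of $\mathcal E$ over all bounded-memory algorithms.

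### 2.3 Approximating the Law

We store finitely many pieces of the flow and let the data choose among them. This combines Lorenz's method of analogues [17] with exponential weighting [18].

A *library* consists of a block length $n\in\mathbb N$, a finite family $\mathcal L$ of elements of $\mathcal P$, and positive weights $w(\nu)$, $\nu\in\mathcal L$, that sum to one.

The data enter through a fixed function $g:\mathsf Y\to\mathbb R^{d_g}$ with finitely many values, constructed in Lemma A.2. Put $F(\nu)=\nu(Gg)$, so that $\mathbb E[g(Y_t)]=F(\mu_t)$. Given a tolerance $\tau\in(0,1]$, we precompute vectors and Markov kernels such that
$$
|\widehat F_{\nu,k}-F(\Phi^k\nu)|\le\tau,\qquad \sup_x\|\widehat P_{\nu,k}(x,\cdot)-P_{\Phi^{k-1}\nu}(x,\cdot)\|\le\tau \tag{3}
$$
for $\nu\in\mathcal L$ and $1\le k\le n$. This involves (1) only on $[0,n]$.

**Algorithm 1 (Selecting the law).**

1. Input a library, the tables (3) and $\beta>0$. Set $t=1$ and $p=w$, and draw $k$ uniformly from $\{1,\dots,n\}$.
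2. Output the kernel $\widehat P_t=\sum_\nu p(\nu)\widehat P_{\nu,k}$.
3. Multiply each $p(\nu)$ by $\exp(-\beta|g(Y_t)-\widehat F_{\nu,k}|^2)$ and normalize.
4. If $k=n$, reset $k=1$ and $p=w$. Otherwise increase $k$ by one. Increase $t$ by one and return to step 2.

### 2.4 Particle Filter

**Algorithm 2 (Particle filter with kernels $\widehat P_t$).**

1. Place $N$ particles at $x_0$ and set $t=1$.
2. Move the particles independently with $\widehat P_t$. Call their empirical measure $\widehat\eta_t$.
3. Output the probability measure $\widehat\pi_t(dx)\propto G(x,Y_t)\widehat\eta_t(dx)$.
4. Draw $N$ new particles independently from $\widehat\pi_t$, increase $t$ by one and return to step 2.

The filter's particles are never used as an estimate of $\mu_t$, so the bias pointed out in [1] does not arise.

By Lemma A.1 we may let $\widehat P_{\nu,k}(x,\cdot)$ depend on $x$ only through its cell in a finite partition. Then only the cells of the particles need to be stored. The vector $p$ takes finitely many values because $g$ does. With this choice, Algorithms 1–2 form a finite-state algorithm.

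## 3 Theoretical Analysis

### 3.1 Notation

Let $\Omega$ be the set of limit points of $(\mu_t)_{t\in\mathbb N}$. Let $\mathcal V$ be the set of weak limit points of $T^{-1}\sum_{t<T}\delta_{\mu_t}$. This is a nonempty compact set of $\Phi$-invariant probability measures on $\mathcal P$. The *entropy of the orbit* is
$$
h=\sup_{m\in\mathcal V}h_m(\Phi),
$$
where $h_m$ is the Kolmogorov–Sinai entropy [19].

Put $d_n(\mu,\nu)^2=\sum_{k=1}^n\mathcal W(\Phi^k\mu,\Phi^k\nu)^2$. For a library, define
$$
\ell(\mu)=\frac1n\min_{\nu\in\mathcal L}\Big\{\log\frac1{w(\nu)}+d_n(\mu,\nu)^2\Big\},\qquad
\overline\ell=\limsup_{T\to\infty}\frac1T\sum_{t<T}\ell(\mu_t). \tag{4}
$$
The function $\ell$ is continuous, so $\overline\ell=\max_{m\in\mathcal V}m(\ell)$. It is a description length plus a distortion, as in the index of resolvability of [20]. Finally, let
$$
H=\inf\{\overline\ell:\ \text{all libraries}\}.
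$$
Neither $h$ nor $H$ depends on $G$.

### 3.2 Assumptions

**(A1)** The functions $a,b,\xi_1,\xi_2$ are $\mathcal C^\infty$, and $bb^\top$ is uniformly positive definite.

**(A2)** We have $\inf G>0$ and $\sup_y\|G(\cdot,y)\|_{\mathcal C^d}<\infty$, and the map $\nu\mapsto\nu G\in L^1(\lambda)$ is injective on $\mathcal P$.

**(A3)** The maps $\Phi^k$, $k\ge0$, are equicontinuous on $\Omega$. Equivalently, there is a concave nondecreasing function $\omega$ with $\omega(0+)=0$ such that
$$
\mathcal W(\Phi^k\nu,\Phi^k\nu')^2\le\omega\big(\mathcal W(\nu,\nu')^2\big)\qquad(k\ge0,\ \nu,\nu'\in\Omega).
$$

Assumption (A2) holds for additive Gaussian noise taken modulo $2\pi$. Assumption (A3) is used only in Theorem 3.3. It holds if $\mu_t$ approaches a set of stationary laws, a periodic orbit, or an invariant torus on which $\Phi$ is conjugate to a rotation. One can take $\omega$ linear for stationary laws, for rotating waves, and whenever the conjugacy is bi-Lipschitz.

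### 3.3 Main Theorems

Unless stated otherwise, constants depend only on $d,a,b,\xi_1,\xi_2$ and $G$. In particular they do not depend on $x_0$.

**Theorem 3.1.** *Assume (A1-2). There are $\beta>0$ and $C<\infty$ such that, for every library, every $\tau\in(0,1]$ and all $N,T\in\mathbb N$, Algorithms 1–2 satisfy*
$$
\frac1T\sum_{t=1}^Te_t\le C\Big(\frac1N+\tau^2+\frac1n+\frac nT+\frac1T\sum_{t=0}^{T-1}\ell(\mu_t)\Big).
$$

The next theorem is our main result.

**Theorem 3.2.** *Assume (A1-2). There is $C<\infty$ such that for every $x_0$*
$$
C^{-1}H\le\mathcal E^*\le CH.
$$
*Moreover $H\le h$, and*
$$
\mathcal E^*=0\iff H=0\iff h=0.
$$
*There is a sequence of finite-state instances of Algorithms 1–2, with libraries that do not depend on $x_0$, whose errors satisfy $\limsup_j\mathcal E_j\le CH$ for every $x_0$.*

**Theorem 3.3.** *Assume (A1-3). For each $\epsilon\in(0,1)$ there is a finite-state algorithm with*
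$$
\sup_{t\ge1}e_t\le C\epsilon^2 .
$$
*It is Algorithm 2 with $N=\lceil\epsilon^{-2}\rceil$, where $\widehat P_t$ is selected from a finite stored family using $\mathcal O(1)$ arithmetic operations per observation. If $\omega$ is linear, the size of this family is polynomial in $1/\epsilon$, apart from the kernels used on a finite initial interval.*

**Theorem 3.4.** *Assume (A1-2). Run Algorithm 2 with random kernels $(\widehat P_t)$ that are jointly independent of $(X,Y)$. Suppose that $\|\widehat P_t(x,\cdot)-\widehat P_t(x',\cdot)\|\le2\varrho_0$ for all $t,x,x'$ and some constant $\varrho_0<1$. Put $\overline\mu_t=\delta_{x_0}\widehat P_1\cdots\widehat P_t$. Then for all $N,T$ and all measurable $f:\mathsf Y\to[-1,1]$,*
$$
\sum_{t=1}^T\mathbb E\big[(\mu_t(Gf)-\overline\mu_t(Gf))^2\big]\le C\sum_{t=1}^Te_t,
$$
*where $C$ depends only on $d$, $G$ and $\varrho_0$.*

### 3.4 Comments on Computational Cost

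We count an evaluation of $g$ or $G$, or a draw from a stored kernel, as one operation. The transition densities are Lipschitz in both variables. Hence (3) can be met by a table with $\mathcal O(\tau^{-2d})$ entries, from which the alias method samples in constant time.

Algorithms 1–2 then cost $\mathcal O(N+|\mathcal L|)$ per observation. The algorithm of Theorem 3.3 costs $\mathcal O(\epsilon^{-2})$, the same order as a bootstrap PF that is given the exact kernels. These figures exclude the construction of the tables, which depends on neither the data nor the horizon. We do not bound that cost, so the figures are not directly comparable with the fixed-horizon costs in [1]. The general-purpose libraries of Theorem 3.2 are very large.

The criterion $h=0$ concerns the time-averaged error. For $\sup_te_t$, our results show that $h=0$ is necessary and that (A3) is sufficient. We do not have an exact criterion in that case.

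## 4 Examples

### 4.1 Kuramoto Model

Let $d=1$, $\theta\in\mathbb R$ and $\kappa>1$, and consider
$$
dX_t=\Big(\theta+\kappa\int\sin(x-X_t)\mu_t(dx)\Big)dt+dW_t,
$$
observed in Gaussian noise modulo $2\pi$. This is the synchronizing sign of the interaction. The experiments in [1] use the opposite sign, and the theorems there concern fixed $t$, so neither conflicts with what follows.

**Proposition 4.1.** *Theorem 3.3 applies to this model with $\omega(r)=r$. On the other hand:*

1. *There is $c>0$ such that the single-level PF of [1] has $\mathcal E\ge c$ for every Euler step, every number $M$ of law particles and every $N$.*
2. *Let $\theta/2\pi$ be irrational. For each $\varrho_0<1$ there is $c>0$ such that $\mathcal E\ge c$ for every PF as in Theorem 3.4 whose kernel $\widehat P_t$ is a function of the current state of a finite time-homogeneous Markov chain.*

*Proof.* The law $\nu_t$ of $X_t-x_0-\theta t$ is even and solves the equation with $\theta=0$. By [21, Section 4.1 and Proposition 4.1], its limit points are stationary, and the stationary laws are the uniform law and the rotations of $\nu_*(dx)\propto e^{2\kappa r_*\cos x}dx$, where $r_*=\nu_*(\cos)>0$. Three of these are even. The continuous-time limit set is connected, so $\nu_t$ converges.

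The moment $r_t=\nu_t(\cos)$ satisfies $\dot r_t=(\kappa\nu_t(\sin^2)-\frac12)r_t$, so it stays positive. Convergence to the uniform law would give $\dot r_t/r_t\to(\kappa-1)/2>0$, which is impossible. Thus $\nu_t\to\nu_*$. It follows that $\Phi$ acts on $\Omega$ as rotation by $\theta$, which is an isometry, and that
$$
\mu_t(e^{ix})-r_*e^{i(x_0+\theta t)}\to0.
$$
The operator $G$ multiplies $\cos$ and $\sin$ by the same positive constant. Theorem 3.4 and Jensen's inequality therefore give
$$
C\mathcal E\ge\limsup_T\frac1T\sum_{t\le T}\big|r_*e^{i(x_0+\theta t)}-\mathbb E[\overline\mu_t(e^{ix})]\big|^2. \tag{5}
$$

For part 1, condition on the law particles. The interpolated Euler path of a filter particle is then a Brownian motion with a drift bounded by $|\theta|+\kappa$. Girsanov's theorem and Cauchy–Schwarz give $\widehat P_t(x,A)\ge c_0|A|^2$, where $|A|$ is normalized length and $c_0=c_0(\theta,\kappa)>0$. Hence $\widehat P_t(x,A^c)+\widehat P_t(x',A)\ge c_0/2$, and we may take $\varrho_0=1-c_0/2$.

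The measure $\mathbb E[\overline\mu_t]$ is the law of one extra particle driven by the $M$ law particles. These $M+1$ particles form a homogeneous chain on $\mathbb T^{M+1}$ with a positive continuous transition density. The chain converges to its unique invariant law, which is invariant under simultaneous rotations. So $\mathbb E[\overline\mu_t(e^{ix})]\to0$, and the right side of (5) equals $r_*^2$.

For part 2, $\overline\mu_t$ is within $2\varrho_0^k$ of a function of the last $k$ states of the finite chain. Hence $\mathbb E[\overline\mu_t(e^{ix})]$ converges along each residue class modulo some integer. The sequence $e^{i\theta t}$ averages to zero along each such class, so the right side of (5) is at least $r_*^2$. ∎

### 4.2 A Lorenz Model

Let $\phi_t$ be the flow of the Lorenz equations
$$
\dot z_1=10(z_2-z_1),\qquad\dot z_2=28z_1-z_2-z_1z_3,\qquad\dot z_3=z_1z_2-\tfrac83z_3.
$$
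We use the following consequence of [22] and [23, Theorem B and Corollaries 2 and 4]. There are a bounded forward-invariant open set $U$ and an invariant probability measure $m_L$ with $h_{m_L}(\phi_1)>0$, such that the time averages along Lebesgue almost every orbit in $U$ converge to $m_L$.

Choose $R$ with $U\subset\{|z|<R\}$. Let $\chi$ be smooth, with $|\chi|\le2R$ and $\chi(v)=v$ for $|v|\le R$, and put $\gamma=1/(112R)$. On $\mathbb T^3$ write $c_i=\cos x_i$, $s_i=\sin x_i$ and $\bar c=(c_2+c_3)/2$. Take
$$
\xi_1(x,x')=\xi_2(x,x')=2\gamma^{-1}\sin x_1',\qquad v=\chi(\overline\xi_1),
$$
and let $b$ be diagonal, with
$$
\begin{aligned}
a_1&=5\bar c\,c_1,& b_{11}^2&=20-10\bar c\,s_1,\\
a_i&=v-\tfrac53c_is_i-28\gamma vs_i,& b_{ii}^2&=2c_i^2+\tfrac{16}3s_i^2-56\gamma vc_i\qquad(i=2,3).
\end{aligned}
$$
Each $b_{ii}^2$ is at least one, so (A1) holds.

**Proposition 4.2.** *For a set of $x_0$ of positive Lebesgue measure, this model has $\mathcal E^*>0$ for every $G$ that satisfies (A2).*

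*Proof.* Direct calculation shows that the generator $\mathcal A$ satisfies
$$
\mathcal As_1=5\bar c-10s_1,\qquad\mathcal Ac_i=28\gamma v-c_i-vs_i,\qquad\mathcal As_i=vc_i-\tfrac83s_i\quad(i=2,3).
$$
Put $z(\nu)=\gamma^{-1}\nu\big(2s_1,\ \bar c,\ (s_2+s_3)/2\big)$. Then $z(\mu_t)$ solves a closed differential equation, which is the Lorenz system on $\{|z_1|\le R\}$.

The map $x_0\mapsto z(\delta_{x_0})$ is Lipschitz and its image contains $U$. So for a set of $x_0$ of positive measure, the orbit $z(\mu_t)$ lies in $U$ and its time averages converge to $m_L$.

Fix such an $x_0$ and $m\in\mathcal V$, and let $m'$ be the image of $m$ under $z$. Then $(\phi_1,m')$ is a factor of $(\Phi,m)$. Moreover $(z,s)\mapsto\phi_s(z)$ maps $m'\otimes\mathrm{Leb}_{[0,1]}$ to $m_L$, so $(\phi_1,m_L)$ is a factor of the product of $(\phi_1,m')$ with an identity map. Hence $h\ge h_{m'}(\phi_1)\ge h_{m_L}(\phi_1)>0$, and Theorem 3.2 applies. ∎

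## Appendix A: Proofs

### A.1 Structure

Section A.2 collects four estimates on the model. Section A.3 proves Theorem 3.1. Section A.4 proves the lower bound in Theorem 3.2, and Section A.5 completes that theorem. Sections A.6 and A.7 prove Theorems 3.3 and 3.4. We assume (A1-2) throughout. The constants $c>0$ and $C<\infty$ may change from line to line.

### A.2 Bounds on the Model

**Lemma A.1.** *There is $L\ge2$ such that each $P_\nu(x,\cdot)$ has a density with values in $[1/L,L]$ relative to the uniform law, and*
$$
\|P_\nu(x,\cdot)-P_{\nu'}(x',\cdot)\|\le L\big(|x-x'|+\mathcal W(\nu,\nu')\big),\qquad\|\Phi\nu-\Phi\nu'\|\le2L\,\mathcal W(\nu,\nu').
$$

*Proof.* Let $\nu_s,\nu'_s$ be the flows from $\nu,\nu'$. Couple the corresponding linear SDEs synchronously from $x,x'$. For $s\le1$ this gives
$$
\mathbb E|X_s-X_s'|^2\le C|x-x'|^2+C\int_0^s\mathcal W(\nu_u,\nu_u')^2du.
$$
Take square roots, integrate against an optimal coupling of $\nu,\nu'$, square and apply Gronwall's lemma. We obtain $\mathcal W(\nu_s,\nu_s')\le C\mathcal W(\nu,\nu')$. So the coefficients of the two generators $\mathcal A_s,\mathcal A_s'$ differ by at most $C\mathcal W(\nu,\nu')$ in $\mathcal C^2$.

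All spatial derivatives of these coefficients are bounded and, by Itô's formula, Lipschitz in time, uniformly in $\nu$. The classical estimates for uniformly parabolic equations [24, 25] therefore apply. Over time gaps in $[1/2,1]$, the transition densities are bounded above and away from zero, and their derivatives up to order two in either variable are bounded. This gives the density bounds and the Lipschitz bound in $x$.

For smooth $f$ with $|f|\le1$, the transition operators satisfy
$$
(P_\nu-P_{\nu'})f=\int_0^1P'_{0,s}(\mathcal A_s-\mathcal A'_s)P_{s,1}f\,ds.
$$
For $s\le1/2$, use $\|P_{s,1}f\|_{\mathcal C^2}\le C$. For $s>1/2$, integrate by parts to move the derivatives onto the coefficients and the density of $P'_{0,s}$. In both cases the integrand is at most $C\mathcal W(\nu,\nu')$. The bound for $\Phi$ follows by integrating against an optimal coupling. ∎

From now on $\varrho=1-L^{-2}$.

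Recovering $\nu$ from $\nu G$ is ill-posed. The next lemma shows that along the flow, finitely many observed moments nevertheless control the law with a Lipschitz bound. It is an instance of the method of determining functionals [26, 27].

**Lemma A.2.** *There is a measurable $g:\mathsf Y\to\mathbb R^{d_g}$ with finitely many values such that $F(\nu)=\nu(Gg)$ satisfies*
$$
\mathcal W(\Phi\nu,\Phi\nu')\le\tfrac12\mathcal W(\nu,\nu')+|F(\Phi\nu)-F(\Phi\nu')|\qquad(\nu,\nu'\in\mathcal P).
$$

*Proof.* A finite signed measure that annihilates every $G\mathbf 1_A$ has total mass zero. It is thus a multiple of a difference of probability measures, and it vanishes by (A2). By the Hahn–Banach theorem, the functions $Gf$ with $f$ finite-valued are dense in $\mathcal C(\mathbb T^d)$.

By the Arzelà–Ascoli theorem we can choose finite-valued $g_1,\dots,g_{d_g}$ so that every 1-Lipschitz function vanishing at $0$ is uniformly within $1/(4L)$ of some $Gg_i$. Kantorovich duality gives
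$$
\mathcal W(\mu,\mu')\le\frac{\|\mu-\mu'\|}{4L}+|F(\mu)-F(\mu')|.
$$
Apply this to $\Phi\nu,\Phi\nu'$ and use Lemma A.1. ∎

Squaring and iterating, we get
$$
\mathcal W(\Phi^k\nu,\Phi^k\nu')^2\le C2^{-k}+2\sum_{j=1}^k2^{j-k}|F(\Phi^j\nu)-F(\Phi^j\nu')|^2. \tag{6}
$$
Put $\rho_n(\nu,\nu')^2=\sum_{k=1}^n|F(\Phi^k\nu)-F(\Phi^k\nu')|^2$. Since $Gg$ is Lipschitz, (6) yields
$$
c\rho_n^2\le d_n^2\le C+4\rho_n^2. \tag{7}
$$

**Lemma A.3.** *Consider a hidden Markov model with any initial law, whose kernels satisfy $\|P_k(x,\cdot)-P_k(x',\cdot)\|\le2\varrho_0<2$. Let $\mathcal F_j=\sigma(X_{0:j},Y_{1:j})$ and $Z_k=f_k(Y_k)-\mathbb E[f_k(Y_k)]$, with $f_k$ bounded. Then*
$$
|\mathbb E[Z_k|\mathcal F_j]|\le2\varrho_0^{k-j}\|f_k\|_\infty\quad(j\le k),\qquad
\log\mathbb E\exp\Big(\sum_{k=1}^nZ_k\Big)\le C(\varrho_0)\sum_{k=1}^n\|f_k\|_\infty^2.
$$
*This applies to (1), from any initial law, with $\varrho_0=\varrho$.*

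*Proof.* Each kernel contracts oscillations by the factor $\varrho_0$, which gives the first bound. The $j$-th increment of the Doob martingale of $\sum_kZ_k$ is then bounded by $4\sum_{k\ge j}\varrho_0^{k-j}\|f_k\|_\infty$. Apply the Azuma–Hoeffding bound and Young's convolution inequality. ∎

The last estimate is the standard stability argument of [5]. We include it because our kernels depend on the data.

**Lemma A.4.** *Let the kernels in Algorithm 2 be functions of the data and of auxiliary randomness independent of the data and the particle draws. Let $\delta_t$ be functions of the same variables, with $\delta_t\ge\sup_x\|\widehat P_t(x,\cdot)-P_{\mu_{t-1}}(x,\cdot)\|$. Then*
$$
e_t\le\frac CN+C\sum_{s=1}^t\varrho^{t-s}\mathbb E[\delta_s^2].
$$

*Proof.* Condition on the data and the auxiliary randomness. Let $\Gamma_{s,t}\eta$ be the filter at time $t$ obtained with the true kernels from a predictor $\eta$ at time $s$. Then
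$$
\Gamma_{s,t}\eta(\varphi)=\frac{\eta(J\,R\varphi)}{\eta(J)},
$$
where $J(x)$ is the likelihood of $Y_{s:t}$ given $X_s=x$, and $R(x,\cdot)$ is the law of $X_t$ given $X_s=x$ and $Y_{s:t}$.

By Lemma A.1 we can rescale $J$ so that $1\le J\le C$. Also, $R$ is a product of $t-s$ kernels, each bounded below by $L^{-2}$ times a probability measure. So for $|\varphi|\le1$ the function $f=R\varphi-R\varphi(0)$ has $\|f\|_\infty\le2\varrho^{t-s}$, and
$$
|\Gamma_{s,t}\eta(\varphi)-\Gamma_{s,t}\eta'(\varphi)|\le|(\eta-\eta')(Jf)|+\|f\|_\infty|(\eta-\eta')(J)|.
$$
Take $\eta=\widehat\eta_s$ and $\eta'=\widehat\pi_{s-1}P_{\mu_{s-1}}$, with $\widehat\pi_0=\delta_{x_0}$. Given $\widehat\pi_{s-1}$, the particles of $\widehat\eta_s$ are i.i.d. with law $\widehat\pi_{s-1}\widehat P_s$. The right side therefore has $\mathbb L_2$ norm at most $C\varrho^{t-s}(N^{-1/2}+\delta_s)$.

The differences inside the absolute value on the left sum over $s$ to $\widehat\pi_t(\varphi)-\pi_t(\varphi)$. The inequalities of Minkowski and Cauchy–Schwarz finish the proof. ∎

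### A.3 Proof of Theorem 3.1

We say that a block starts at $s\ge0$ if the counter of Algorithm 1 equals one at time $s+1$. Within that block, let $p_k$ be the weights after $k$ updates, so that $p_0=w$. We write $p_k(f)=\sum_\nu p_k(\nu)f(\nu)$.

**Lemma A.5.** *For a sufficiently small fixed $\beta$, given that a block starts at $s$,*
$$
\sum_{k=0}^{n-1}\mathbb E\Big[\sum_\nu p_k(\nu)\,\mathcal W(\mu_{s+k},\Phi^k\nu)^2\Big]\le C\big(1+n\tau^2+n\ell(\mu_s)\big).
$$

*Proof.* Define
$$
D_k(\nu)=\widehat F_{\nu,k}-F(\mu_{s+k}),\qquad\zeta_k=g(Y_{s+k})-F(\mu_{s+k}),\qquad\psi_k=|D_k|^2-2\zeta_k\cdot D_k,
$$
and $A_k=p_{k-1}(|D_k|^2)$. The $D_k$ are deterministic, $\mathbb E[\zeta_k]=0$, and $p_k\propto p_{k-1}e^{-\beta\psi_k}$. There is $C_0$ with $|\psi_k|\le C_0\min(1,|D_k|)$. We require $e^{2\beta C_0}\le\min(3/2,1/\varrho)$. Then
$$
e^{-2\beta C_0}\le\frac{p_k}{p_{k-1}}\le e^{2\beta C_0},\qquad
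p_{k-1}\Big(\Big(\frac{p_k}{p_{k-1}}-1\Big)^2\Big)\le C\beta^2A_k. \tag{8}
$$
The second bound holds because its left side is the variance of $e^{-\beta\psi_k}$ under $p_{k-1}$, divided by the squared mean.

*Step 1: the normalizing constants.* We have $e^{-x}\le1-x+x^2$ for $|x|\le1$, and $-\log u\ge1-u$. Hence
$$
-\log p_{k-1}(e^{-\beta\psi_k})\ge\beta(1-\beta C_0^2)A_k-2\beta\,\zeta_k\cdot p_{k-1}(D_k).
$$
The left sides sum to $-\log w(e^{-\beta\sum_k\psi_k})$. For each $\nu\in\mathcal L$ this is at most $\log(1/w(\nu))+\beta\sum_k\psi_k(\nu)$. Taking expectations,
$$
(1-\beta C_0^2)\sum_{k=1}^n\mathbb E[A_k]\le\frac1\beta\log\frac1{w(\nu)}+\sum_{k=1}^n|D_k(\nu)|^2+2\sum_{k=1}^n\mathbb E[\zeta_k\cdot p_{k-1}(D_k)]. \tag{9}
$$

*Step 2: the correlation term.* The $\zeta_k$ are not martingale differences, so the last sum need not vanish. Write $p_{k-1}=p_0+\sum_{j=1}^{k-1}(p_j-p_{j-1})$. The term $p_0$ contributes zero. By (8) and Cauchy–Schwarz,
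$$
|(p_j-p_{j-1})(D_k)|\le C\beta A_j^{1/2}\,p_{j-1}(|D_k|^2)^{1/2}\le C\beta\varrho^{-(k-j)/2}(A_jA_k)^{1/2}.
$$
The vector $(p_j-p_{j-1})(D_k)$ is $\mathcal F_{s+j}$-measurable, and $|\mathbb E[\zeta_k|\mathcal F_{s+j}]|\le C\varrho^{k-j}$ by Lemma A.3. Therefore
$$
\sum_k\big|\mathbb E[\zeta_k\cdot p_{k-1}(D_k)]\big|\le C\beta\sum_{j<k}\varrho^{(k-j)/2}\,\mathbb E[A_j+A_k]\le C\beta\sum_k\mathbb E[A_k],
$$
with $C$ independent of $\beta$. Fix $\beta$ so small that this term is absorbed by the left side of (9). Choose for $\nu$ the minimizer that defines $\ell(\mu_s)$. By (3) and (7),
$$
\sum_{k=1}^n\mathbb E[A_k]\le C\big(n\tau^2+n\ell(\mu_s)\big).
$$

*Step 3: from moments to laws.* By (6), (3) and (8),
$$
\sum_\nu p_k(\nu)\,\mathcal W(\mu_{s+k},\Phi^k\nu)^2\le C2^{-k}+4\sum_{j=1}^k2^{j-k}\big(\tau^2+(3/2)^{k-j+1}A_j\big).
$$
Sum over $k$ and take expectations. ∎

**Proof of Theorem 3.1.** At time $t=s+k$ of a block that starts at $s$, Lemma A.1 allows the choice
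$$
\delta_t=\tau+L\sum_\nu p_{k-1}(\nu)\,\mathcal W(\mu_{t-1},\Phi^{k-1}\nu).
$$
Before the first block, take $\delta_t=2$. Each $s\ge0$ starts a block with probability $1/n$, independently of the data. Lemma A.5 gives
$$
\sum_{t=1}^T\mathbb E[\delta_t^2]\le4n+\frac Cn\sum_{s=0}^{T-1}\big(1+n\tau^2+n\ell(\mu_s)\big).
$$
Now sum the bound of Lemma A.4 over $t$. ∎

### A.4 The Lower Bound

We turn an accurate algorithm into a single probability density that fits the blocks of observations well on average. We then turn that density into a library.

Let $Q^n_\nu$ be the density of $Y_{1:n}$ when (1) has initial law $\nu$. Let $q_t$ be the conditional density of $Y_t$ given $Y_{1:t-1}$, and write $\mathrm{KL}$ for relative entropy. We use the Hilbert norm
$$
\|u\|_-^2=\sum_{k\in\mathbb Z^d}(1+|k|^2)^{-d}|u(e^{ik\cdot x})|^2.
$$
It satisfies $|u(f)|\le C\|f\|_{\mathcal C^d}\|u\|_-$ and $\mathbb E\|\widehat\pi_t-\pi_t\|_-^2\le Ce_t$.

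For $\pi\in\mathcal P$ and $y'\in\mathsf Y$, define
$$
q[\pi,y'](y)=\frac{\pi\big(G(\cdot,y)/G(\cdot,y')\big)}{\pi\big(1/G(\cdot,y')\big)}.
$$
This is a probability density bounded below by $\inf G$. It undoes the Bayes update: $q[\pi_t,Y_t]=q_t$, whatever the value of $Y_t$. Bounding relative entropy by the $\chi^2$ divergence and using (A2), we get
$$
\mathrm{KL}\big(q[\pi,y']\,\|\,q[\pi',y']\big)\le C\|\pi-\pi'\|_-^2. \tag{10}
$$

**Lemma A.6.** *Let an algorithm satisfy (2), and put $B=\log\Lambda(\mathsf S)$. For each $n$ there is a probability density $\mathsf R$ on $\mathsf Y^n$, bounded away from zero, such that*
$$
\mathrm{KL}(Q^n_{\mu_t}\|\mathsf R)\le B+C\sum_{k=1}^ne_{t+k}\qquad\text{for all }t\ge1.
$$

*Proof.* The set $\mathcal P$ is convex and compact for $\|\cdot\|_-$. Projecting the output onto $\mathcal P$ therefore does not increase its distance from $\pi_t$.

Given a state $s$, run one step of the algorithm with a dummy observation $Y'\sim\lambda$ and fresh randomness. Let $\widetilde\pi$ be the projected output, and put $\widehat q(y|s)=\mathbb E\big[q[\widetilde\pi,Y'](y)\big]$.

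Given $(Y_{1:t-1},S_{t-1})$, the true $Y_t$ has density $q_t\ge\inf G$. So replacing $Y_t$ by $Y'$, in both the algorithm and the filter, multiplies the expected squared error by at most $1/\inf G$. By (10) and convexity,
$$
\mathbb E\Big[\log\frac{q_t(Y_t)}{\widehat q(Y_t|S_{t-1})}\Big]=\mathbb E\big[\mathrm{KL}\big(q_t\,\|\,\widehat q(\cdot|S_{t-1})\big)\big]\le Ce_t. \tag{11}
$$

Next, start the algorithm from $S_0'=s$, feed it $y_{1:n}$, and call its states $S_k'$. Define
$$
\mathsf R_s(y_{1:n})=\mathbb E\prod_{k=1}^n\widehat q(y_k|S'_{k-1}),\qquad\mathsf R=e^{-B}\int\mathsf R_s\,\Lambda(ds).
$$
Integrating in the order $y_n,\dots,y_1$ shows that these are probability densities. They are at least $(\inf G)^n$.

Given all the data, the law of $S_t$ is at most $\Lambda$. Thus
$$
\mathbb E\Big[\prod_{k=1}^n\widehat q(Y_{t+k}|S_{t+k-1})\,\Big|\,Y\Big]\le e^B\,\mathsf R(Y_{t+1:t+n}).
$$
Jensen's inequality and (11) now give
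$$
\sum_{k=1}^n\mathbb E[\log q_{t+k}(Y_{t+k})]\le B+\mathbb E[\log\mathsf R(Y_{t+1:t+n})]+C\sum_{k=1}^ne_{t+k}.
$$
The block $Y_{t+1:t+n}$ has density $Q^n_{\mu_t}$. The left side exceeds $\mathbb E[\log Q^n_{\mu_t}(Y_{t+1:t+n})]$ by the mutual information between this block and $Y_{1:t}$, which is nonnegative. The lemma follows. ∎

The next lemma is a packing argument of Fano type; compare [28].

**Lemma A.7.** *Let $\mathsf R$ be a probability density on $\mathsf Y^n$ that is bounded away from zero. There is a library of block length $n$ such that*
$$
n\ell(\mu)\le C\big(1+\mathrm{KL}(Q^n_\mu\|\mathsf R)\big)\qquad\text{for all }\mu\in\mathcal P,
$$
*where $C$ does not depend on $n$ or $\mathsf R$.*

*Proof.* For $j\in\mathbb N$, put $E_j=\{\mu:\mathrm{KL}(Q_\mu^n\|\mathsf R)\le j\}$ and $K_j=\lceil e^{2j+2}\rceil$. We claim that, for a large constant $C_1$, the set $E_j$ cannot contain $K_j$ points $\nu_i$ with $\rho_n(\nu_i,\nu_{i'})^2>C_1j$ for all $i\ne i'$.

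Suppose it does. Estimate $i$ by minimizing $\sum_k|g(Y_k)-F(\Phi^k\nu_i)|^2$. Under $Q^n_{\nu_i}$, a wrong index $i'$ can be chosen only if
$$
2\sum_k\big(g(Y_k)-F(\Phi^k\nu_i)\big)\cdot\big(F(\Phi^k\nu_{i'})-F(\Phi^k\nu_i)\big)\ge\rho_n(\nu_i,\nu_{i'})^2.
$$
By Lemma A.3 this has probability at most $e^{-cC_1j}$. Choose $C_1$ so that $K_je^{-cC_1j}\le1/2$ for all $j$. The decision regions $B_i$ are then disjoint, and $Q^n_{\nu_i}(B_i)\ge1/2$. One of them has $\mathsf R(B_i)\le1/K_j$. The data processing inequality gives
$$
\mathrm{KL}(Q^n_{\nu_i}\|\mathsf R)\ge\tfrac12\log K_j-\log2>j,
$$
a contradiction.

A maximal separated subset of $E_j$ therefore has fewer than $K_j$ points, and every $\mu\in E_j$ has $\rho_n^2\le C_1j$ to one of them. Give each of these points the weight $2^{-j}/K_j$. Only finitely many $j$ are needed, because $E_j=\mathcal P$ for large $j$. The total weight is at most one, so normalizing can only increase the weights.

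For a given $\mu$, take the least $j$ with $\mu\in E_j$. By (7),
$$
n\ell(\mu)\le j\log2+\log K_j+C+4C_1j\le Cj.\qquad∎
$$

Combining Lemmata A.6 and A.7 and averaging over $t$, we find
$$
H\le C\Big(\frac{1+B}n+\mathcal E\Big)\qquad\text{for every }n.
$$
Letting $n\to\infty$ and taking the infimum over algorithms gives
$$
H\le C\mathcal E^*. \tag{12}
$$

### A.5 Proof of Theorem 3.2

For a library, let $\ell^\sharp$ be defined as $\ell$ in (4), but with $8d_n^2$ in place of $d_n^2$. Thus $\ell^\sharp\le8\ell$. The next construction uses Shtarkov's universal weights [18, Chapter 9].

**Lemma A.8.** *There are libraries $\mathcal L_j$, $j\in\mathbb N$, which do not depend on $x_0$ and have block lengths $n_j\to\infty$, with the following property. For every library of block length $k\le j$ and every $\Phi$-invariant probability measure $m$, the function $\ell_j$ of $\mathcal L_j$ satisfies*
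$$
m(\ell_j)\le m(\ell^\sharp)+9/j.
$$

*Proof.* Let $\mathcal N$ be a finite $1/j$-net of $\mathcal P$. Choose a multiple $n=n_j$ of $j!$ with $j(n+1)^{|\mathcal N|^j}\le e^{n/j}$. For a word $u\in\mathcal N^n$, put
$$
\overline w(u)=\max_{k\le j}\max_v\prod_{i=0}^{n/k-1}v(u_{ik+1},\dots,u_{ik+k}),
$$
where $v$ ranges over probability vectors on $\mathcal N^k$. The inner maximum is attained at the empirical distribution of the subwords, which takes at most $(n+1)^{|\mathcal N|^k}$ values. Hence $\sum_u\overline w(u)\le e^{n/j}$.

Let $\nu_u\in\mathcal P$ minimize $\Delta_u(\nu)^2=\sum_{t=1}^n\mathcal W(\Phi^t\nu,u_t)^2$. The library $\mathcal L_j$ consists of the $\nu_u$, with weights proportional to $\overline w(u)$. The triangle inequality gives $d_n(\mu,\nu_u)\le2\Delta_u(\mu)$ for every $\mu$.

Now take a library $(\mathcal L,w)$ of block length $k\le j$, and fix $\mu$. Let $\nu_i\in\mathcal L$ attain the minimum in $\ell^\sharp(\Phi^{ik}\mu)$. Round each segment $(\Phi\nu_i,\dots,\Phi^k\nu_i)$ to $\mathcal N^k$, and concatenate the results into a word $u$. Taking for $v$ the image of $w$ under this rounding shows that $\overline w(u)\ge\prod_iw(\nu_i)$. Also
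$$
\Delta_u(\mu)^2\le2\sum_id_k(\Phi^{ik}\mu,\nu_i)^2+\frac{2n}{j^2}.
$$
Therefore $\ell_j(\mu)\le\frac kn\sum_i\ell^\sharp(\Phi^{ik}\mu)+1/j+8/j^2$. Integrate against $m$. ∎

**Proof of Theorem 3.2.** *The two-sided bound.* The lower bound is (12). Lemma A.8 gives $\limsup_j\overline\ell_j\le8H$. Apply Theorem 3.1 to the finite-state version of Algorithms 1–2, with library $\mathcal L_j$, $N=j$ and $\tau=1/j$. This gives $\limsup_j\mathcal E_j\le CH$, and hence the upper bound.

*Proof that $H\le h$.* We may assume $h<\infty$. Fix $\delta>0$ and a finite Borel partition $\alpha$ of $\mathcal P$ into sets of diameter at most $\delta$. Write $\alpha_1^k=\bigvee_{i=1}^k\Phi^{-i}\alpha$, and let $\mathrm{Ent}$ denote Shannon entropy.

For each $m\in\mathcal V$ there is $k$ with $\mathrm{Ent}_m(\alpha_1^k)\le k(h+\delta)$. Take one point from each cell of $\alpha_1^k$ of positive measure, and weight it by that measure. This library has $m(\ell^\sharp)\le h+\delta+8\delta^2$. Since $\ell^\sharp$ is continuous, $m'(\ell^\sharp)<h+2\delta+8\delta^2$ for all $m'$ in a neighbourhood of $m$.

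Finitely many such neighbourhoods cover $\mathcal V$. So for large $j$, Lemma A.8 gives
$$
H\le\overline\ell_j\le h+2\delta+8\delta^2+9/j.
$$
Let $j\to\infty$ and then $\delta\to0$.

*Proof that $H=0$ implies $h=0$.* Fix $m\in\mathcal V$ and a finite partition $\alpha$ whose cells have $m$-null boundaries. Let $V_r$ be the set of points within distance $r$ of a cell other than their own. Then $m(V_r)\to0$ as $r\to0$.

Given $\delta>0$, choose a library with $m(\ell)\le\delta$. Draw $\mu$ from $m$, and let $\nu$ be the first minimizer in (4). Then
$$
\mathrm{Ent}(\nu)\le\mathbb E[\log(1/w(\nu))]\le n\delta,\qquad\mathbb E[d_n(\mu,\nu)^2]\le n\delta.
$$
Consider the probability that $\Phi^k\mu$ and $\Phi^k\nu$ lie in different cells of $\alpha$. By invariance and Markov's inequality, its average over $1\le k\le n$ is at most $p=m(V_{\delta^{1/4}})+\delta^{1/2}$. For $p\le1/2$, Fano's inequality and concavity give
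$$
h_m(\Phi,\alpha)\le\frac1n\mathrm{Ent}_m(\alpha_1^n)\le\delta-p\log p-(1-p)\log(1-p)+p\log|\alpha|.
$$
Letting $\delta\to0$ shows that $h_m(\Phi,\alpha)=0$. Such partitions exist with arbitrarily small diameter, so $h_m(\Phi)=0$ [19, Chapter 8]. ∎

### A.6 Proof of Theorem 3.3

Let $\delta\in(0,1)$. By (A3) there is a finite set $\mathcal L\subset\Omega$ that is $\delta$-dense in $\Omega$ for the metric $\sup_{k\ge0}\mathcal W(\Phi^k\cdot,\Phi^k\cdot)$. Put
$$
K=|\mathcal L|,\qquad n=\lceil(1+\log K)\delta^{-2}\rceil,\qquad n'=(K+1)n.
$$
Store the tables (3) for $k\le2n'$, with $\tau=\delta$.

The distance from $\mu_s$ to $\Omega$ tends to zero, and $\Phi$ is uniformly continuous. So there is a multiple $t_0$ of $n'$ such that, for each $s\ge t_0$, some $\nu^*\in\mathcal L$ satisfies
$$
\mathcal W(\mu_{s+k},\Phi^k\nu^*)\le2\delta\qquad(0\le k\le2n'). \tag{13}
$$
For $t\le t_0+n'$, use stored $\delta$-approximations of the true kernels. For each multiple $s\ge t_0$ of $n'$, proceed as follows.

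1. Record $g(Y_{s+1}),\dots,g(Y_{s+n})$.
2. During the next $Kn$ steps, find a minimizer $\widehat\nu\in\mathcal L$ of $\sum_{k\le n}|g(Y_{s+k})-\widehat F_{\nu,k}|^2$, evaluating one summand per step.
3. Use $\widehat P_{s+k}=\widehat P_{\widehat\nu,k}$ for $n'<k\le2n'$.

This takes $\mathcal O(1)$ operations per step. As in Section 2.4, it needs only finitely many states.

Take $D_k$ and $\zeta_k$ as in Lemma A.5, and regard $D(\nu)$ and $\zeta$ as vectors indexed by $k\le n$. The definition of $\widehat\nu$ gives
$$
\tfrac12|D(\widehat\nu)|^2\le|D(\nu^*)|^2-2\zeta\cdot D(\nu^*)+\max_{\nu\in\mathcal L}M_\nu,\qquad M_\nu=2\zeta\cdot D(\nu)-\tfrac12|D(\nu)|^2.
$$
By Lemma A.3, $\mathbb E[e^{cM_\nu}]\le1$ for a small constant $c$. Hence $\mathbb E[\max_\nu M_\nu]\le c^{-1}\log K$. Also $|D(\nu^*)|^2\le Cn\delta^2$ by (13). Using (3) and (7), we obtain
$$
\mathbb E[d_n(\widehat\nu,\nu^*)^2]\le C(1+\log K+n\delta^2)\le Cn\delta^2.
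$$
At some time $j\le n$, the squared distance between $\Phi^j\widehat\nu$ and $\Phi^j\nu^*$ is at most $d_n(\widehat\nu,\nu^*)^2/n$. Assumption (A3) and Jensen's inequality therefore give
$$
\mathbb E[\mathcal W(\Phi^k\widehat\nu,\Phi^k\nu^*)^2]\le\omega(C\delta^2)\qquad\text{for all }k\ge n.
$$
Together with (13) and Lemmata A.1 and A.4, this yields
$$
\sup_te_t\le C\big(N^{-1}+\delta^2+\omega(C\delta^2)\big).
$$
Choose $\delta$ so that $\delta^2+\omega(C\delta^2)\le\epsilon^2$.

If $\omega$ is linear, we can take $\delta$ proportional to $\epsilon$. It remains to show that $K$ is polynomial in $1/\delta$, for which we use the usual covering argument for smoothing maps [27]. By Lemma A.1, $\Phi$ maps a set of $\mathcal W$-diameter at most $r$ to a set of total variation diameter at most $2Lr$. The total variation unit ball of signed measures of mass zero is totally bounded in the Kantorovich norm. So the image is a union of $K_0$ sets of $\mathcal W$-diameter at most $r/2$, with $K_0$ independent of $r$.

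Since $\Phi\Omega=\Omega$, induction covers $\Omega$ by $K_0^j$ sets of diameter at most $C2^{-j}$. Thus we can take $K=\mathcal O(\delta^{-\log_2K_0})$. The number $2Kn'$ of library kernels is then polynomial in $1/\epsilon$. ∎

### A.7 Proof of Theorem 3.4

Put $\widehat q_t=\widehat\eta_tG=q[\widehat\pi_t,Y_t]$. Given $(Y_{1:t-1},\widehat\eta_t)$, the observation $Y_t$ has density $q_t$. So (10) gives
$$
\mathbb E\big[\log(q_t(Y_t)/\widehat q_t(Y_t))\big]\le Ce_t.
$$
Let $\overline Q$ be the density of $Y_{1:T}$ in the hidden Markov model with kernels $\widehat P_t$. Given the kernels and the data, $\prod_{t\le T}\widehat q_t(Y_t)$ has mean $\overline Q(Y_{1:T})$. This is the unbiasedness of the particle estimate of the likelihood [29, Proposition 7.4.1]. By Jensen's inequality and the independence of the kernels from the data,
$$
\mathbb E\big[\mathrm{KL}(Q^T_{\mu_0}\|\overline Q)\big]\le C\sum_{t=1}^Te_t. \tag{14}
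$$

Now fix the kernels and put $u_t=\mu_t(Gf)-\overline\mu_t(Gf)$. Apply the variational formula for relative entropy to the function $\gamma\sum_tu_t\big(f(Y_t)-\overline\mu_t(Gf)\big)$, where $\gamma>0$, and use Lemma A.3 under $\overline Q$. This gives
$$
\mathrm{KL}(Q^T_{\mu_0}\|\overline Q)\ge\big(\gamma-C(\varrho_0)\gamma^2\big)\sum_{t=1}^Tu_t^2.
$$
Take $\gamma=1/(2C(\varrho_0))$, take expectations and use (14). ∎
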